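\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\renewcommand{\vec}[1]{\mathbf{#1}}
\renewcommand{\L}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RA}{R_{\mathrm A}}
\newcommand{\RP}{R_{\mathrm P}}
\newcommand{\Cbin}{C_{\mathrm{bin}}}
\newcommand{\Cind}{C_{\mathrm{ind}}}
\newcommand{\Cloc}{C_{\mathrm{loc}}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{Adaptive Group Testing as\\ Channel Coding with Cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In group testing, pooled tests are used to find $K$ defective items among $N$. When the outcome of a test depends only on the count of defectives in the pool, the best nonadaptive rate for fixed $K$ has long been known. The adaptive problem is one of multiple-access coding with feedback, for which no general single-letter formula is available.

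We give explicit bounds, for fixed $K$ and any fixed error probability, as $N\to\infty$. First, suppose the outcome distribution varies only over a band of counts at distance $z$ from $\{0,K\}$ and of width at most $z^{1/20}$. Then three stages of testing come within $O(z^{-1/61})$ of the Shannon capacity of the channel from count to outcome, which no strategy can exceed. Second, for every model with $q$ outcomes, a bounded number of pilot tests followed by one nonadaptive stage is optimal to within a factor $O(\log^2K\,\log\min\{q,K\})$, and some models need a factor of this order. Third, for semi-quantitative tests with arbitrary thresholds and additive noise of bounded variance, we find the adaptive rate to within an additive $O(\log\log K)$. These results correct and sharpen a theorem of Aldridge.
\end{abstract}

\section{Introduction}

\emph{Group testing} asks how to find a few defective items in a large population when one test can be applied to a whole \emph{pool} of items. It began with Dorfman's scheme for screening blood samples \cite{dorfman}, and its information theory is surveyed in \cite{survey}.

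A classical test reports whether the pool holds any defective. We allow any model where \emph{only defects matter}, meaning that the distribution of the outcome is determined by the \emph{count} of defectives in the pool. This covers the usual noise models, threshold tests, and tests that report a quantised count.

We compare three kinds of strategy:
\begin{itemize}
\item \textbf{Nonadaptive testing}, which fixes all pools in advance;
\item \textbf{Pilot testing}, which makes a negligible number of preliminary tests and then fixes all remaining pools;
\item \textbf{Adaptive testing}, which may choose each pool in the light of all earlier outcomes.
\end{itemize}

Aldridge \cite{aldridge} likened adaptive testing to channel coding with feedback, and stated that it obeys the nonadaptive lower bound of Atia and Saligrama \cite{atia} whenever only defects matter. In this generality the bound fails. The $K$ defectives behave as $K$ separate transmitters, and feedback lets separate transmitters cooperate \cite{gaarder}. So we must ask how much cooperation is possible, and how many tests it saves.

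Theorem 2 shows that cooperation can be almost perfect. On any narrow band of counts far from $0$ and $K$, three stages of testing nearly attain the rate of a single transmitter who chooses the count at will. This gives the adaptive rate, up to an error vanishing with the distance from $0$ and $K$, for every model that varies only on such a band.

Theorem 3 is our replacement for the theorem of \cite{aldridge}, and holds for all models with $q$ outcomes. Full adaptivity improves on pilot testing by a factor of at most $O(\log^2K\,\log\min\{q,K\})$, and this order is best possible. The largest gain is thus $\Theta(\log^2K)$ for binary tests and $\Theta(\log^3K)$ in general. Theorem 4 gives much closer bounds for quantised counts. Throughout, as in \cite{aldridge}, $K$ is fixed while the population grows.

Section II sets out notation and earlier work. Section III states and proves the theorems, and Section IV lists some open problems. Three inequalities are left to the Appendix.

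\section{The information theoretic approach\\ to group testing}

There are $N$ items, and the defective set is uniform among subsets of size $K\geq2$. A \emph{model} is a list $W_0,\dots,W_K$ of distributions, not all equal, on an alphabet of finite size $q$. If pool $t$ has count $k_t$, its outcome $Y_t$ is drawn afresh from $W_{k_t}$. The tester knows $K$ and $W$, and must name the defective set with average error probability at most $\epsilon\in(0,1)$. We may assume that strategies are deterministic.

Let $T^*_{\mathrm A}$, $T^*_3$ and $T^*_{\mathrm P}$ be the least numbers of tests needed by adaptive, three-stage and pilot strategies. All pools in a stage are chosen together. A pilot strategy has two stages, with at most $\sqrt{\log N}$ tests in the first. The corresponding \emph{rates} $K\log N/T^*$ are written $\RA\geq R_3\geq\RP$.

Lower and upper bounds on a rate always refer to its $\liminf$ and $\limsup$ as $N\to\infty$, with $K$, $W$ and $\epsilon$ fixed. Implied constants in these bounds are absolute unless we say otherwise. Logarithms are natural, $h$ is binary entropy, $D$ is relative entropy, and $\|\cdot\|$ is total variation distance.

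For a distribution $P$ on counts, let $PW$ be the distribution of the outcome, and $I(P)$ the mutual information between count and outcome. We write
\begin{itemize}
\item $\Cbin$ for the maximum of $I(P)$ over $P=\Bin(K,p)$;
\item $\Cind$ for the maximum over \emph{Poisson binomial} $P$, that is, laws of sums of $K$ independent Bernoulli variables with arbitrary parameters;
\item $C(J)$ for the maximum over all $P$ supported on $J$;
\item $C=C([0,K])$ for the Shannon capacity of $W$.
\end{itemize}
Recall that some $Q$ has $D(W_k\|Q)\leq C(J)$ for all $k\in J$, and that $C(J_1\cup\dots\cup J_m)\leq\max_iC(J_i)+\log m$.

An interval of counts $[a,a+w]$ has \emph{width} $w$ and \emph{depth} $z=\min\{a,K-a-w\}$. It is \emph{short} if $w\leq\max\{1,\sqrt z\}$. The \emph{local capacity} $\Cloc$ is the largest $C(J)$ over short intervals $J$.

The nonadaptive problem was solved by Malyutov; see \cite{malyutov,survey}, and also \cite{atia}.

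\begin{theorem}
For fixed $K$, the supremum of the rates at which nonadaptive testing achieves vanishing error probability is $\Cbin$.
\end{theorem}

The lower bound on tests in \cite[Theorem 2]{aldridge} would imply $\RA\leq\Cbin$. Its proof evaluates the information in a test as though items joined the pool independently with a common probability, which an adaptive design need not respect. For a counterexample, let $K=3$ and let a test be positive exactly when its count is $1$. Then $\Cbin=h(4/9)<\log2=\Cind$, and Lemma 1 below gives $\RA\geq\Cind$.

Among later results, Baldassini, Johnson and Aldridge \cite{bja} bounded the adaptive rate by the Shannon capacity. Scarlett \cite{scarlett} gave two- and three-stage strategies for noisy versions of the classical test with growing $K$. Florin, Ho and Jiang \cite{florin} used the adder channel with feedback to settle the zero-error rate for two defectives and exact counts. There is also work on monotone binary models \cite{cheng}, threshold tests \cite{hofstad}, and semi-quantitative tests \cite{emad,cheraghchi}. As far as we know, none of this work attains $C$ when doing so needs strongly dependent inputs, or finds the order of the largest gain from such dependence.

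\section{Adaptive group testing}

The feedback capacity of a multiple-access channel has a multi-letter description \cite{kramer}, which is hard to evaluate. For Gaussian channels feedback at most doubles the sum capacity \cite{thomas}. The classical scheme of Cover and Leung \cite{coverleung} has transmitters decode each other's messages, and structured schemes have a transmitter decode a sum of messages \cite{heidari}.

In our scheme no transmitter decodes another's message. The tester measures a few sums along the lines of an affine plane. After that, the other transmitters on a line through $x$ can jointly reproduce a bit belonging to $x$. The geometry is that of majority-logic decoding \cite{massey}.

\begin{theorem}
Consider any model where only defects matter, and any $\epsilon\in(0,1)$. If an interval $J$ has depth $z\geq1$ and width at most $z^{1/20}$, then
\[ R_3\geq C(J)-O(z^{-1/61}). \]
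If, in addition, every $W_k$ equals $W_l$ for some $l\in J$, then
\[ C-O(z^{-1/61})\leq R_3\leq\RA\leq C. \]
\end{theorem}

The second statement covers models that are constant up to the left end of $J$ and from its right end onwards, whatever they do in between. It also covers models that are periodic in the count, once $K$ is large compared with the period.

For example, suppose a test reports whether the count is $a$, is $a+5$, or is neither, where $a=\lfloor K/2\rfloor$. The adaptive rate tends to $\log3$ as $K$ grows. Independent inputs cannot approach this, since a Poisson binomial law is unimodal and so gives one of the two counts probability at most $1/6$.

\begin{theorem}
Let $\Lambda=\log^2K\,\log\min\{q,K\}$. For any model where only defects matter, and any $\epsilon\in(0,1)$,
\[ \Cind=\RP\leq\RA\leq O(\Lambda)\,\Cind . \]
Conversely, for all $K,q\geq2$ there is a model with $R_3\geq\Omega(\Lambda)\,\Cind$.
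\end{theorem}

The equality here is a translation of the multiple-access coding theorem and its strong converse. Our contribution is the factor $\Lambda$, in both directions.

Call a model \emph{semi-quantitative} if the outcome is $g(k+\xi)$, where $k$ is the count, $g\colon\mathbb R\to\{1,\dots,q\}$ is nondecreasing, and $\xi$ is independent noise with mean $0$ and variance at most $\sigma^2$.

\begin{theorem}
For any model where only defects matter, and any $\epsilon\in(0,1)$,
\[ \RA\leq\Cloc+\log(2+\Cloc)+O(1). \]
If the model is semi-quantitative, then also
\[ \RA\geq\Cloc-3\log\log K-O_\sigma(1), \]
where the last constant depends only on $\sigma$.
\end{theorem}

Since $\Cloc\leq\log(1+\sqrt K)$, these bounds differ by $O(\log\log K)$ for bounded $\sigma$. Without noise, $\Cloc$ is simply the logarithm of the largest number of outcomes occurring on a short interval.

\subsection{From protocols to tests}

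A \emph{protocol} of length $L$ has $K$ players, who hold independent finitely-valued random variables $\vec A=(A_1,\dots,A_K)$. At each of $L$ steps, each player decides whether to join, using only its own variable and the earlier outcomes. If $k$ players join, the outcome is drawn from $W_k$. The next lemma is a form of the known link between search and multiple access \cite{malyutov,florin}.

\begin{lemma}
If a protocol of length $L$ has outcomes $\vec Y$, then $\RA\geq I(\vec A:\vec Y)/L$. The strategy uses one stage whose size does not depend on $N$, followed by as many stages as the protocol has.
\end{lemma}

\begin{IEEEproof}
Split the items into a constant number of nearly equal bins, enough that the defectives lie in different bins with probability at least $1-\epsilon/3$. Test every union of bins a constant number of times.

These tests distinguish any two $K$-sets $\mathcal S\neq\mathcal S'$ of bins. Indeed, choose $k$ with $W_k\neq W_{k+1}$ and put $c=\min\{k,|\mathcal S\cap\mathcal S'|\}$. Take $c$ common bins, $k+1-c$ bins of $\mathcal S\setminus\mathcal S'$ and $k-c$ bins of $\mathcal S'\setminus\mathcal S$. This pool has count $k+1$ under $\mathcal S$ and $k$ under $\mathcal S'$. So enough repetitions identify the occupied bins, with further error probability at most $\epsilon/3$. Given this, the defectives are independent and uniform in their bins.

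One run of the protocol is a discrete memoryless multiple-access channel from $\vec A$ to $\vec Y$. By the coding theorem \cite[Section 15.3]{cover}, the rates $I(A_i:\vec Y\mid A_1,\dots,A_{i-1})$ can be approached simultaneously with vanishing average error. They sum to $I=I(\vec A:\vec Y)$, which we may assume is positive. Use $m$ runs for each of the $K$ cyclic assignments of players to occupied bins. Each bin then has $e^{m(I-o(1))}$ messages, which exceeds $N$ for a suitable $m\sim(\log N)/I$.

Give the items of each bin distinct random messages, and put an item in a pool when a player sending its message would join. Since only defects matter, the tests reproduce the channel exactly, and decoding the messages finds the defectives. Some fixed assignment of messages does at least as well as the average. There are $KLm$ tests, and all runs can proceed side by side.
\end{IEEEproof}

\subsection{Cooperation}

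Let $J=[a,a+w]$ have depth at least $z\geq16$. Let $n$ be the power of two with $\sqrt z/4<n\leq\sqrt z/2$, and suppose $1\leq w\leq n$. Identify $n^2$ of the players with the points of the plane $\mathbb F_n^2$. The others are \emph{reserves}, who hold no information. They let us \emph{pad} any step, that is, add to its count any chosen integer in $[0,K-z/4]$.

Point $x$ holds $A_x\in\{0,\dots,w\}$, where $a+A_x$ has a distribution attaining $C(J)$. Choose $w$ directions in the plane, numbered $1,\dots,w$, and let $\ell_j(x)$ be the line through $x$ in direction $j$. For each line $\ell$ in direction $j$, put
\[ S_\ell=|\{y\in\ell:A_y<j\}|. \]
A step of the protocol can have count $S_\ell+s$, for any allowed padding $s$. Suppose we spend $\tau$ such steps on each of the $wn$ lines, and obtain estimates $\hat S_\ell\in\{0,\dots,n\}$. Write
\[ e_x=\sum_{j=1}^w\big(S_{\ell_j(x)}-\hat S_{\ell_j(x)}\big). \]

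\begin{lemma}
Suppose $\E\|W_{a+A_x+e_x}-W_{a+A_x}\|\leq\beta\leq1/2$ for every point $x$. Then one further stage gives a protocol with
\[ \frac{I(\vec A:\vec Y)}{L}\geq\frac{C(J)-h(\beta)-\beta\log(w+1)}{1+w\tau/n}. \]
\end{lemma}

\begin{IEEEproof}
We make one step for each point $x$. For each $j$, a point $y\in\ell_j(x)\setminus\{x\}$ joins if $A_y<j$, and no other point joins. The lines meet only at $x$, and exactly $w-A_x$ values of $j$ have $A_x<j$. So the number of points joining is
\[ \sum_{j=1}^wS_{\ell_j(x)}-(w-A_x). \]
Pad by $a+w-\sum_j\hat S_{\ell_j(x)}$. This is allowed, since $wn\leq z/4\leq a$ and $a+w\leq K-z$. The count is now exactly $a+A_x+e_x$. Call the outcome $Y_x$.

Given $\vec A$ and the estimates, couple $Y_x$ maximally with $Y'_x\sim W_{a+A_x}$. Then $I(A_x:Y'_x)=C(J)$ and $\PP(Y_x\neq Y'_x)\leq\beta$. Conditioning on whether $Y_x=Y'_x$ gives
\begin{align*}
C(J)&\leq I(A_x:Y_x)+I(A_x:Y'_x\mid Y_x)\\
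&\leq I(A_x:Y_x)+h(\beta)+\beta\log(w+1).
\end{align*}
The $A_x$ are independent, so $I(\vec A:\vec Y)\geq\sum_xI(A_x:Y_x)$. Finally, $L=n^2+wn\tau$.
\end{IEEEproof}

\subsection{A converse}

We keep the genie of \cite{atia,aldridge}, who reveals some of the defectives. If these are chosen at random, they give an estimate of the count in every pool, however the pool was designed.

Put $\zeta(k)=\sqrt k-\sqrt{K-k}$. Given a count $k$ and $\alpha\in(0,1)$, let
\begin{equation}\label{est}
\hat\zeta=\sqrt{j/\alpha}-\sqrt{j'/\alpha},
\end{equation}
where $j\sim\Bin(k,\alpha)$ and $j'\sim\Bin(K-k,\alpha)$ are independent. For $k\geq1$ we have $|\sqrt{j/\alpha}-\sqrt k|\leq|j/\alpha-k|/\sqrt k$, and similarly for $j'$. The binomial moments therefore give
\begin{equation}\label{mom}
\begin{split}
\E(\hat\zeta-\zeta(k))^2&\leq4/\alpha,\\
\E(\hat\zeta-\zeta(k))^4&\leq48\quad\text{if }\alpha=1/2.
\end{split}
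\end{equation}

\begin{lemma}
Let $(Q_x)_{x\in\mathbb R}$ be distributions on outcomes such that $\E\,D(W_k\|Q_{\hat\zeta})\leq B$ for every $k$. Then $\RA\leq B/(1-\alpha)$ for every $\epsilon\in(0,1)$.
\end{lemma}

\begin{IEEEproof}
Take a strategy with $T$ tests, and let $\vec M=(M_1,\dots,M_K)$ list the defectives in random order. For $\L\subseteq\{1,\dots,K\}$, let $x_t(\L)$ be the value of \eqref{est} when $j$ and $j'$ count the items of $\vec M_\L$ inside and outside pool $t$. Put
\[ \imath_\L=\sum_{t=1}^T\log\frac{W_{k_t}(Y_t)}{Q_{x_t(\L)}(Y_t)} \]
and $\gamma_\L=(K-|\L|)\log N-\sqrt{\log N}$.

For each value of $\vec M_\L$, the product of the denominators is a probability distribution on outcome sequences. Each sequence is decoded correctly for at most $K!$ values of $\vec M$. Hence
\[ \PP(\text{correct},\ \imath_\L\leq\gamma_\L)\leq\frac{K!\,N^{|\L|}e^{\gamma_\L}}{N(N-1)\cdots(N-K+1)}\to0. \]
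So, with probability at least $1-\epsilon-o(1)$, we have $\imath_\L>\gamma_\L$ for all $\L$ at once. Averaging with weights $\alpha^{|\L|}(1-\alpha)^{K-|\L|}$ then gives
\begin{equation}\label{avg}
\sum_{t=1}^T\phi(k_t,Y_t)>(1-\alpha)K\log N-\sqrt{\log N},
\end{equation}
where $\phi(k,y)=\E\log(W_k(y)/Q_{\hat\zeta}(y))$.

The summands take finitely many finite values. Given $\vec M$ and the past, each has mean at most $B$. By Azuma's inequality, the sum in \eqref{avg} is at most $TB+T^{2/3}$ with probability tending to $1$. The result follows.
\end{IEEEproof}

We also need to relate $\zeta$ to short intervals.

\begin{lemma}
Counts $k<l$ are joined by a chain of at most $1+5(\zeta(l)-\zeta(k))$ short intervals, each starting where the previous one ends.
\end{lemma}

\begin{IEEEproof}
From the current count $a$, move to the largest $b\leq l$ with $[a,b]$ short. If $b<l$, then $s=b+1-a$ is at least $2$, and either $a\leq s^2$ or $K-b\leq s^2$. Accordingly, either $\sqrt b-\sqrt a$ or $\sqrt{K-a}-\sqrt{K-b}$ is at least $(s-1)/(2s+1)\geq1/5$. So every move but the last increases $\zeta$ by at least $1/5$.
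\end{IEEEproof}

\subsection{Proofs of the theorems}

\begin{IEEEproof}[Proof of Theorem 2]
Apply Lemma 3 with every $Q_x$ equal to the capacity-achieving output distribution, and let $\alpha\to0$. This gives $\RA\leq C$. In the second statement $C(J)=C$, so only the first remains. As $C(J)\leq\log(w+1)$, we may assume that $z$ is large and the width $w$ is at least $1$.

A model may be periodic, or nearly so, and then $S_\ell$ cannot be found cheaply. We settle for an estimate whose error the model hardly notices. Put
\[ r=\lceil\sqrt{n\log n}\rceil,\quad\eta=z^{-1/15},\quad\lambda=\lceil8\eta^{-2}\log n\rceil. \]
Fix a line and write $S=S_\ell$. Let $\mathcal D$ be the set of integers in $[0,n]$ within $r$ of $\E S$. By Hoeffding's inequality, $S\in\mathcal D$ except with probability $2/n^2$.

Let $G=[a-2wr,\,a+w+2wr]$. For each padding $s\in G-\mathcal D$, make $\lambda$ steps with count $S+s$. These paddings are allowed for large $z$. There are at most $8wr$ of them, so we may take $\tau=8wr\lambda$, and all the steps fit in one stage.

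Call $d\in\mathcal D$ \emph{consistent} if, for every such $s$ and all $d_1,d_2\in\mathcal D$, the set
\[ \{y:W_{s+d_1}(y)>W_{s+d_2}(y)\} \]
has observed frequency at padding $s$ within $\eta/2$ of its probability under $W_{s+d}$. There are at most $8wr(2r+1)^2\leq n^2$ conditions. The true value fails each with probability at most $2e^{-\lambda\eta^2/2}\leq2/n^4$. Let $\hat S$ be a consistent value, or any member of $\mathcal D$ if there is none.

Except with probability $4/n^2$, both $S$ and $\hat S$ are consistent. Taking $d_1=S$ and $d_2=\hat S$ then shows that $\|W_{s+S}-W_{s+\hat S}\|\leq\eta$ for every $s\in G-\mathcal D$. So the error $e=S-\hat S$ satisfies
\begin{equation}\label{period}
|e|\leq2r,\qquad\|W_{k+e}-W_k\|\leq\eta\ \text{ for all }k\in G.
\end{equation}

Now start from $a+A_x$ and add the errors of the $w$ lines through $x$ one at a time. If each satisfies \eqref{period}, all the partial sums lie in $G$. The triangle inequality shows that Lemma 2 applies with
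\[ \beta=w\eta+4w/n^2=O(z^{-1/60}). \]
Moreover
\[ w\tau/n=O\big(w^2\eta^{-2}n^{-1/2}\log^{3/2}n\big)=O\big(z^{-1/60}\log^{3/2}z\big). \]
The protocol has two stages, so Lemmas 1 and 2 give $R_3\geq C(J)-O(z^{-1/60}\log^{5/2}z)$, which suffices.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem 3]
Lemma 1 with $L=1$ gives $\RP\geq\Cind$, using a bounded number of pilot tests. The reverse inequality is proved in Appendix C.

For the upper bound we use the Hellinger distance $\rho$, defined by $\rho^2(Q,Q')=\sum_y(\sqrt{Q(y)}-\sqrt{Q'(y)})^2$. It satisfies $\rho^2\leq D(Q\|Q')$ and $\rho^2\leq2\|Q-Q'\|$. If $Q\leq bQ'$ pointwise, there is also the standard reverse bound
\begin{equation}\label{rev}
D(Q\|Q')\leq(5+4\log b)\,\rho^2(Q,Q').
\end{equation}
This holds because $u\log u-u+1$ is at most $5(\sqrt u-1)^2$ for $u\leq4$, and at most $4(\sqrt u-1)^2\log u$ for $u\geq4$.

Write $d_{kl}=1+|\zeta(k)-\zeta(l)|$. In Appendix A we show that
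\begin{equation}\label{chain}
\rho^2(W_k,W_l)\leq\gamma\,d_{kl}^2,\quad\text{with }\gamma=O(\Cind\log^2K).
\end{equation}
Since $\rho^2\leq2$, we may take $\gamma\leq2$.

Given $x\in\mathbb R$, choose $l$ with $\zeta(l)$ nearest to $x$. Put $u_k=(\sqrt{W_k}-\sqrt{W_l})^2$ and $\bar q=\min\{q,K\}$. There is a distribution $U$ with $u_k\leq\bar q\gamma d_{kl}^2U$ for all $k$. If $q\leq K$, the uniform distribution will do. Otherwise, normalise the nonzero $u_k$, of which there are at most $K$, and average them.

Set $Q_x=(W_l+\gamma U)/(1+\gamma)$. Then
\begin{gather*}
W_k\leq2W_l+2u_k\leq6\bar q\,d_{kl}^2\,Q_x,\\
\rho^2(W_k,Q_x)\leq2\gamma d_{kl}^2+4\gamma\leq6\gamma d_{kl}^2.
\end{gather*}
By \eqref{rev}, $D(W_k\|Q_x)=O(\gamma d_{kl}^3\log\bar q)$. Also $d_{kl}\leq1+2|x-\zeta(k)|$. So, by \eqref{mom}, Lemma 3 applies with $\alpha=1/2$ and $B=O(\gamma\log\bar q)=O(\Lambda)\Cind$.

It remains to construct a model attaining this order. For bounded $K$ any model will do, as $R_3\geq\Cind$. For large $K$, put $m=\lfloor K^{1/120}\rfloor$, $\nu=\min\{q-1,m\}$, $a=\lfloor K/2\rfloor$ and $t_i=a+im^4$. Define
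\begin{equation}\label{ex}
\begin{split}
\theta(x)&=\frac\pi2\min\Big\{1,\frac{\log(1+|x|)}{\log m}\Big\},\\
W_k(i)&=\cos^2\theta(k-t_i),\qquad i=1,\dots,\nu,
\end{split}
\end{equation}
and give the remaining probability to outcome $0$. Outcome $i\geq1$ is possible only when $|k-t_i|<m$, so this is a valid model.

Count $t_i$ always gives outcome $i$, and count $a$ always gives $0$. So $J=[a,a+m^5]$ has
\[ C(J)=\log(\nu+1)\geq\tfrac1{120}\log\bar q. \]
Its depth is at least $K/3$ and its width at most $K^{1/24}$, so Theorem 2 gives $R_3=\Omega(\log\bar q)$. On the other hand, Appendix B shows that this model has
\begin{equation}\label{small}
\Cind=O(1/\log^2m).
\end{equation}
The ratio is $\Omega(\Lambda)$, as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem 4]
Fix $x\in\mathbb R$. For each integer $i$, the counts with $\zeta(k)-x\in[i,i+1)$ are covered by six short intervals, by Lemma 4. So some $Q^{(i)}$ has $D(W_k\|Q^{(i)})\leq\Cloc+\log6$ for all of them. Let $Q_x$ be the mixture of the $Q^{(i)}$ with weights proportional to $1/(1+i^2)$. Then
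\[ D(W_k\|Q_x)\leq\Cloc+\log\big(1+(x-\zeta(k))^2\big)+O(1). \]
By \eqref{mom} and Jensen's inequality, Lemma 3 applies with $B=\Cloc+\log(1/\alpha)+O(1)$. Choosing $\alpha=1/(2+\Cloc)$ gives the upper bound.

For the lower bound, let $[b,b']$ be a short interval attaining $\Cloc$, with depth $z$. If $z$ is bounded in terms of $\sigma$, then so is $\Cloc$, and there is nothing to prove. So let $z$ be large.

Suppose $g$ is constant on $[b-z/2,b'+z/2]$. By Chebyshev's inequality, counts in $[b,b']$ give one fixed outcome except with probability $4\sigma^2/z^2$. Then
\[ \Cloc\leq\log2+4\sigma^2z^{-2}\log(1+\sqrt z), \]
and again we are done.

Otherwise $g$ crosses some level $y$ at a point $t$ of that range. The function $F(k)=\PP(g(k+\xi)\geq y)$ is nondecreasing. It is at most $1/4$ for $k\leq t-2\sigma-1$ and at least $3/4$ for $k\geq t+2\sigma+1$. So some count $k^*$ within $2\sigma+2$ of $t$ has
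\[ F(k^*)-F(k^*-1)\geq1/(8\sigma+8). \]

Cover $[b,b']$ by $O(\log^3z)$ subintervals of width between $1$ and $\sqrt z/\log^3z$. One of them, say $J$, has $C(J)\geq\Cloc-3\log\log z-O(1)$. Its depth is at least $z$, and we apply Lemma 2 to it.

For $1\leq d\leq n$, the padding $k^*-d$ is allowed. Repeating a step with this padding $O_\sigma(\log n)$ times decides whether $S_\ell\geq d$, with error probability at most $n^{-3}$. Binary search therefore finds $S_\ell$ exactly in $\tau=O_\sigma(\log^2z)$ steps, except with probability $n^{-2}$. We may take $\beta=1/n$, and $w\tau/n=O_\sigma(1/\log z)$. Since $C(J)\leq\log z$, Lemmas 1 and 2 give $\RA\geq C(J)-O_\sigma(1)$.
\end{IEEEproof}

\section{Conclusion}

For fixed $K$ and models where only defects matter, adaptivity can make the defectives act almost as one transmitter on any narrow band of counts far from $0$ and $K$. Over all models with $q$ outcomes, the largest saving this brings over pilot testing has order $\log^2K\,\log\min\{q,K\}$.

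We have not optimised the exponent $1/20$ in Theorem 2. It cannot exceed $1/2$, as Theorem 4 shows for the test that reports the exact count. We do not know the best exponent, or whether two stages would suffice.

Theorem 2 does not determine the rate of models such as dilution, whose informative counts are near $0$. It would also be interesting to let $K$ grow polynomially with $N$.

\section*{Appendix. \ Three inequalities about mutual information}

\subsection*{A. Proof of \eqref{chain}}

Call two Poisson binomial laws $P,P'$ \emph{neighbours} if $\sum_k\min\{P(k),P'(k)\}\geq2/5$. For each $k$,
\[ \rho^2(PW,P'W)\leq2D(W_k\|PW)+2D(W_k\|P'W). \]
Multiply by $\min\{P(k),P'(k)\}$ and sum over $k$. The right side becomes at most $2I(P)+2I(P')$, so neighbours satisfy
\[ \rho^2(PW,P'W)\leq10\,\Cind. \]
By the triangle inequality and Lemma 4, it is enough to join the point masses at the ends of a short interval $[k,l]$ by $O(\log K)$ moves between neighbours.

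If $l=k+1$, pass through the uniform law on $\{k,l\}$. Otherwise $l-k\leq\sqrt z$, where $z$ is the depth. For $0\leq n\leq z$, let $P_{k,n}$ be the law of $k-n+\Bin(2n,1/2)$, which is Poisson binomial. Its largest mass is $b_n=\binom{2n}n4^{-n}$, and for $|j|\leq n$,
\[ P_{k,n}(k+j)=b_n\prod_{i=1}^{|j|}\frac{n-i+1}{n+i}. \]
Both the product and $nb_n$ are nondecreasing in $n$. Hence $P_{k,n}\leq2P_{k,n'}$ whenever $n\leq n'\leq2n$, and the same holds for $n=0$, $n'=1$. Such pairs are neighbours. So repeated doubling joins the point mass $P_{k,0}$ to $P_{k,z}$ in $O(\log K)$ moves, and likewise for $l$.

Finally, $P_{k,z}$ is unimodal, so a unit shift moves it by $b_z\leq1/\sqrt{\pi z}$ in total variation. Thus $\|P_{k,z}-P_{l,z}\|\leq1/\sqrt\pi<3/5$, and these two laws are neighbours too.

\subsection*{B. Proof of \eqref{small}}

The model \eqref{ex} exploits the classical fact that the logarithm is unbounded but has bounded mean oscillation \cite{john}.

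Let $Z$ be Poisson binomial, with law $P$, mean $\mu$ and variance $v$, and put $s=1+\sqrt v$. We have $|\E e^{\mathrm i\omega Z}|\leq e^{-2v\sin^2(\omega/2)}$, so Fourier inversion gives $\max_kP(k)=O(1/s)$.

We first claim that, for any integer $t$ and $\kappa=s+|\mu-t|$,
\begin{equation}\label{bmo}
\E\Big(\log\frac{1+|Z-t|}\kappa\Big)^4=O(1).
\end{equation}
Let $u\geq3$. If the logarithm exceeds $u$, then $|Z-\mu|\geq(e^u-1)s$, which has probability $O(e^{-2u})$ by Chebyshev's inequality.

The logarithm is below $-u$ for at most $2e^{-u}\kappa$ values of $Z$. If $\kappa\leq e^{u/2}s$, these have total probability $O(e^{-u/2})$. If $\kappa>e^{u/2}s$, they all satisfy
\[ |Z-\mu|\geq\kappa-s-e^{-u}\kappa\geq e^{u/2}s/2, \]
so they have probability $O(e^{-u})$. These tail bounds prove \eqref{bmo}.

Next, write $\Ent F=\E(F\log F)-\E F\log\E F$, so that $I(P)=\sum_y\Ent W_Z(y)$. We use two bounds. If $0\leq F\leq1$, then
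\begin{equation}\label{ent1}
\Ent F\leq-\E F\log\E F.
\end{equation}
If $f\geq0$ is within $\delta>0$ of a constant $f_0\geq0$ in $L^4$, then
\begin{equation}\label{ent2}
\Ent f^2\leq16\delta^2.
\end{equation}
To see this, put $b=f_0+\delta$. Then
\begin{align*}
\Ent f^2&\leq\E\big(f^2\log(f^2/b^2)-f^2+b^2\big)\\
&\leq\E(f^2-b^2)^2/b^2\\
&\leq\|f-b\|_4^2\,\|f+b\|_4^2/b^2\leq(2\delta)^2(2b)^2/b^2.
\end{align*}

Suppose $s\geq m^3$. Each of the at most $m$ nonzero outcomes has probability $O(m^{-2})$, so \eqref{ent1} gives $I(P)=O(m^{-1}\log m)$.

Suppose instead that $s<m^3$, and let $t_i$ be nearest to $\mu$. The event that $Z$ is within $m$ of some other $t_j$ has probability $O(m^{-2})$, by Chebyshev's inequality. So, by \eqref{ent1}, outcomes other than $0$ and $i$ contribute $O(m^{-1}\log m)$ in total.

Off this event, $\sqrt{W_Z(i)}=\cos\theta(Z-t_i)$ and $\sqrt{W_Z(0)}=\sin\theta(Z-t_i)$. Both are functions of $\log(1+|Z-t_i|)$ with Lipschitz constant $\pi/(2\log m)$. By \eqref{bmo}, each square root is within $O(1/\log m+m^{-1/2})$ of a nonnegative constant in $L^4$. By \eqref{ent2}, these two outcomes contribute $O(1/\log^2m)$. This proves \eqref{small}.

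\subsection*{C. Proof that $\RP\leq\Cind$}

We use the wringing method of Dueck \cite{dueck} and Ahlswede \cite{ahlswede}, after conditioning on success as in \cite{tyagi}. Here error terms may depend on $K$, $W$, $\epsilon$ and a parameter $\delta\in(0,1)$.

Let $\vec M$ list the defectives in random order. Let $V$ denote the pilot outcomes and $\vec Y$ the $T$ later outcomes. Let $\vec X_t\in\{0,1\}^K$ record which of the $M_i$ lie in later pool $t$. Its $i$th entry is a function of $(M_i,V)$.

Let $\tilde\PP$ be $\PP$ conditioned on correct decoding, so that $\tilde\PP\leq\PP/(1-\epsilon)$. All entropies below are under $\tilde\PP$. We have $H(\vec M)\geq K\log N-O(1)$ and $H(V)=o(\log N)$.

For a random vector $\vec B$, put
\[ \Delta(\vec B\mid U)=\sum_iH(B_i\mid U)-H(\vec B\mid U)\geq0. \]
Then $\Delta(\vec M\mid V)=o(\log N)$. If $U$ includes $V$, the chain rule gives
\[ \Delta(\vec M\mid U,\vec X_t)\leq\Delta(\vec M\mid U)-\Delta(\vec X_t\mid U). \]
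Start with $U=V$. While some $t$ has $\Delta(\vec X_t\mid U)>\delta$, append that $\vec X_t$ to $U$. This stops after $o(\log N)$ steps. The final $U$ is a function of $(\vec M,V)$, and $H(U)=o(\log N)$.

Let $P_t$ be the conditional law of $k_t$ given $U$ under $\tilde\PP$, defined arbitrarily at null values of $U$. Now $\Delta(\vec X_t\mid U)\leq\delta$ is the mean divergence of the conditional law of $\vec X_t$ from the product of its marginals. By Pinsker's inequality and the uniform continuity of $I(\cdot)$,
\[ \tilde\E\,I(P_t)\leq\Cind+\psi(\delta), \]
where $\psi$ depends only on the model and tends to $0$ with $\delta$.

Put $Q_t=(1-\delta)P_tW+\delta/q$ and
\[ \Sigma=\sum_{t=1}^T\log\frac{W_{k_t}(Y_t)}{Q_t(Y_t)}. \]
Comparing the law of $\vec Y$ given $U$ with $\prod_tQ_t$ yields
\[ I(\vec M:\vec Y\mid U)\leq\tilde\E\Sigma+D(\tilde\PP\|\PP)=\tilde\E\Sigma+O(1). \]
Under $\PP$, given $(\vec M,V)$, the terms of $\Sigma$ are independent and bounded. So $|\Sigma-\sum_tD(W_{k_t}\|Q_t)|$ has mean $O(\sqrt T)$ under $\PP$, and hence under $\tilde\PP$. Also
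\[ \tilde\E\,D(W_{k_t}\|Q_t)\leq\tilde\E\,I(P_t)-\log(1-\delta). \]
Decoding is always correct under $\tilde\PP$, so
\[ H(\vec M)\leq H(U)+I(\vec M:\vec Y\mid U)+\log K!. \]
Combining these bounds gives
\begin{multline*}
(K-o(1))\log N\\ \leq T\big(\Cind+\psi(\delta)-\log(1-\delta)\big)+O(\sqrt T).
\end{multline*}
Letting $N\to\infty$ and then $\delta\to0$ completes the proof.

\end{document}
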